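# Minimax estimation of a reversible diffusion seen through an arbitrarily small window

Claude

*Autonomous unpublished manuscript*

## Abstract

A reversible Markov process is sampled at a fixed lag, and its position is recorded only when it lies in a small cube $W\subset\mathbb R^d$, $d\ge2$. On a ball containing $\overline W$ the process is an elliptic diffusion whose coefficients obey known $C^\beta$ bounds, with non-integer $\beta>2+d/2$. Elsewhere we assume only reversibility and return to $W$. The state space, boundary behaviour and outside dynamics are unknown, and the generator need not have a spectral gap or any eigenfunction.

We prove that $N$ stationary time-stamped detections give the full diffusion tensor and the drift, uniformly on $W$, at the rate $(\log N/N)^{\beta/(2\beta+d+4)}$. The constant does not depend on the unseen environment. This rate is minimax, and it cannot be improved even by observing every position on a known torus. The environment nevertheless has a cost: uniformly over environments, a constant diffusivity can be estimated at the rate $N^{-1/2+\eta}$ for every $\eta>0$, but not at the rate $N^{-1/2}$. The main step is a sharp Hölder stability estimate that is uniform over all environments. The estimator is of minimum-distance type, and we make no computational claim.

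## 1 Problem, model and contribution

Reiß [2] asked for a convergence analysis of the recovery of a diffusion matrix from positions sampled at a fixed lag. The note [1] gives a consistent estimator, without a rate, for a smooth diffusion with conormal reflection in a known smooth domain. At each point $x$, that estimator solves a linear system built from the first two derivatives of the eigenfunctions at $x$.

This system is local, but its inputs are not. The eigenpairs are computed from all positions, and they depend on the whole domain and its boundary condition. An instrument with a limited field of view does not supply this information, and between two frames the particle may travel far out of view. We ask whether the coefficients near $x$ can be estimated from the positions near $x$ alone, and at what cost.

Fix $d\ge2$, a lag $\Delta>0$, an open cube $W$, an open ball $U\supset\overline W$, a non-integer $\beta>2+d/2$, and constants $0<\ell<1<M$. These are known. No relation between $\Delta$ and the size of $W$ or $U$ is imposed.

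A *model* $\theta$ consists of a standard Borel space $E$ containing $U$, a $\sigma$-finite measure $\mu$ on $E$, and Markov kernels forming a strongly continuous self-adjoint semigroup $P_t=e^{-tA}$ on $L^2(E,\mu)$. Functions on $U$ or $W$ are extended by zero. We require the following.

**(M1)** On $U$ the measure $\mu$ has a density, also written $\mu$. There is a symmetric matrix field $S$ such that every $f\in C_c^2(U)$ belongs to $\operatorname{Dom}A$ and
$$
-Af=Lf:=\mu^{-1}\operatorname{div}(S\nabla f)=\sum_{i,j}a_{ij}\partial_{ij}f+b\cdot\nabla f,
\qquad a=\frac S\mu,\quad b=\frac{\operatorname{div}S}\mu .
$$

**(M2)** On $U$ we have $S\succeq\ell I$ and $\mu\ge\ell$. The function $\mu$ and all entries of $S$ and $\operatorname{div}S$ have $C^\beta(U)$ norm at most $M$.

**(M3)** The chain $(Y_k)$ with kernel $P_\Delta$, started from $\pi=\mu(\cdot\mid W)$, returns to $W$ almost surely.

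Write $\Theta$ for the class of all models, and call the part of a model outside $U$ its *environment*. Condition (M3) is automatic when $\mu(E)<\infty$. The environment may contain rough coefficients, irregular or sticky boundaries, membranes, traps and jumps. Null recurrent processes, such as planar Brownian motion, are included.

Start the chain from $\pi$, and let $0=T_0<T_1<\cdots$ be its visit times to $W$. We observe only the detections
$$
(T_i,Z_i),\qquad Z_i=Y_{T_i},\qquad 0\le i\le N. \tag{1}
$$
The first-return kernel is $\pi$-symmetric and, by (M3), Markov. Hence all $T_i$ are finite and $(Z_i)$ is stationary. The targets are $a$ and $b$, that is, half the covariance and the drift.

We show that both can be estimated on all of $W$ at the rate
$$
r_N=\Big(\frac{\log N}{N}\Big)^{\beta/(2\beta+d+4)}, \tag{2}
$$
uniformly over $\Theta$ (Theorem 2). The matching lower bound holds even for complete observation on a known torus. We also show that the parametric rate is lost, but only by a factor $N^{o(1)}$ (Theorem 3). The environments used to prove this loss have jumps outside $U$.

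Identification alone is easy, because a bounded holomorphic function on a right half-plane is determined by its values at the integers. This gives no useful rate, and two models with equal coefficients on $U$ can have very different transition operators. Our proof has two parts. The commutation of generator and semigroup reduces the error to a differential operator that commutes with the dynamics. Such an error, for example a wrong time scale, makes the difference of two spectrally localized solutions grow linearly in time. We show that this is incompatible with their agreement at the sampling times.

The constants come from a compactness argument and are not explicit. We do not treat nonreversible environments, sensor noise, missing time stamps, shrinking windows or unknown $\beta$.

**Earlier work and scope of the claims.** Hansen and Scheinkman [3] proved fixed-lag identification of a fully observed reversible generator, and used commutation as a moment condition. Gobet, Hoffmann and Reiß [4] found the minimax rates in dimension one. Their drift exponent is that of (2) with $d=1$. Nickl [5] and Alberti, Barnes, Jambhale and Nickl [6] study stability and rates for a scalar diffusivity in higher dimensions, and Giordano and Wang [7] give algorithms. The works [1] and [4]–[7] observe every position in a known domain.

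Local data have been used for other purposes. The heat kernel on an open set at all times determines a closed manifold [9], and return times to one vertex give the spectral gap of a graph [10]. Huang [11] studies drift estimation under censoring. We know of no earlier rate for the diffusion tensor from the data (1).

Proposition 6 adapts the jet excitation of [1, Proposition 4], which credits [6], and adds a standard unique continuation argument. Our spectral filter is the Post–Widder kernel [12]. It can be read as the eigenvalue-power weight of [8] and [1] with a power that tends to infinity.

## 2 The empirical estimator

In the construction and proofs we take $\Delta$ as the unit of time, which replaces $S$ by $\Delta S$, and we write $P=P_1$. Constants $c,C$ may depend on the known quantities and on fixed auxiliary objects, but never on the model. Unless another set is indicated, $\|\cdot\|_\infty$ is the supremum over $W$, taken entrywise.

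**Lemma 1 (Interior smoothing).** *Assume (M1) and (M2).*

*(a) Let $U_1\Subset U$ and $t_0>0$. For $g\in L^2(U)$ and $\operatorname{Re}t\ge t_0$, we have $\|P_tg\|_{C^{\beta+2}(U_1)}\le C\|g\|_2$. Moreover $\partial_tP_tg=LP_tg$ on $U$.*

*(b) Each model has a measure $\tau$ on $(0,1]$, of mass at most $C$, such that for all bounded Borel $F$ and all $g\in L^2(W)$,*
$$
\|PF(P)g\|_{C^{\beta+2}(W)}\le\|g\|_2\int|F|\,d\tau. \tag{3}
$$

*Proof.* We first record a form of Weyl's lemma. Suppose $u,v\in L^2_{\rm loc}(U)$ and $\int uLf\,d\mu=\int vf\,d\mu$ for all $f\in C_c^\infty(U)$. Take a cutoff $\chi$ and test with $\chi f$, where $f\in H^2\cap H_0^1(U)$. This gives
$$
\Big|\int\chi u\operatorname{div}(S\nabla f)\,dx\Big|
\le C\big(\|u\|_{L^2(\operatorname{supp}\chi)}+\|v\|_{L^2(\operatorname{supp}\chi)}\big)\|f\|_{H^1}.
$$
The operator $\operatorname{div}(S\nabla\cdot)$ maps $H^2\cap H_0^1$ onto $L^2$, and maps $H_0^1$ isomorphically onto $H^{-1}$. Hence $\chi u\in H_0^1$. Interior regularity then gives $u\in H^2_{\rm loc}$ and $Lu=v$.

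By (M1) and self-adjointness, this applies to every $u\in\operatorname{Dom}A$, with $v=-Au$. Iterating the interior $L^q$ and Schauder estimates [13, Chapters 6 and 9] gives an integer $p=p(d,\beta)$ such that
$$
\|u\|_{C^{\beta+2}(U_1)}\le C\sum_{i=0}^p\|A^iu\|_{L^2(U_2)},
\qquad U_1\Subset U_2\Subset U,\quad u\in\operatorname{Dom}A^p. \tag{4}
$$
The spectral theorem now proves (a).

Fix $W\Subset U_2\Subset U$. By (4) on a larger pair of sets, $K=1_{U_2}(1+A)^{-p}$ maps $L^2(E)$ boundedly into $C(\overline{U_2})$. Its Hilbert–Schmidt norm is therefore at most $C$, and so is the mass of the measure $\sigma(B)=\|K1_B(A)\|_{\rm HS}^2$. If $(1+\lambda)^{2p}f(\lambda)$ is bounded, then
$$
\|1_{U_2}f(A)1_{U_2}\|=\|K(1+A)^{2p}f(A)K^*\|\le\int(1+\lambda)^{2p}|f(\lambda)|\,d\sigma(\lambda).
$$
Use this in (4) with $f(\lambda)=\lambda^ie^{-\lambda}F(e^{-\lambda})$. Part (b) follows, with $\tau$ a constant multiple of the image of $\sigma$ under $\lambda\mapsto e^{-\lambda}$. ∎

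We always use these continuous versions on $U$.

Put $h=(\log N/N)^{1/(2\beta+d+4)}$. Partition $W$ into congruent cubes $Q$ with side between $h/2$ and $h$. Let $N_Q$ be the number of indices $i<N/2$ with $Z_i\in Q$. Let $\mathcal E_N$ consist of the sines and cosines of the Fourier basis of $W$ with integer frequencies $|\xi|_\infty\le N$. They have amplitude one and are extended by zero.

For a trial model $\theta'$ with semigroup $P'_t$, define
$$
\Gamma_N(\theta')=\max_{Q}\ \max_{f\in\mathcal E_N}\ \max_{1\le k\le\lceil\log N\rceil}
\frac{e^{-k}}{N_Q\vee1}\Big|\sum_{i<N/2,\ Z_i\in Q}\big(f(Y_{T_i+k})-P'_kf(Z_i)\big)\Big|. \tag{5}
$$
This is a function of the data (1), because $T_i+k\le T_N$ for large $N$ and $f$ vanishes outside $W$.

The contrast involves finitely many functions $P'_kf$. By Lemma 1, they range over a relatively compact subset of $C(\overline W)$. Choose a finite ordered family $\Theta_N\subset\Theta$ such that, for every model, some member approximates all these functions within $1/N$. Let $\hat\theta$ be the first minimizer of $\Gamma_N$ in $\Theta_N$, with coefficients $\hat a,\hat b$. This estimator is measurable. For the finitely many small $N$ where the construction does not apply, use any fixed model.

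**Theorem 2 (Estimation through a window).** *Under (M1)–(M3), with the observations (1), there is a constant $C=C(d,\Delta,W,U,\beta,\ell,M)$ such that for $N\ge2$,*
$$
\sup_{\theta\in\Theta}\mathbb P_\theta\Big(\|\hat a-a\|_\infty+\|\hat b-b\|_\infty>Cr_N\Big)\le CN^{-2}.
$$
*In particular, the expected error is $O(r_N)$ uniformly over $\Theta$.*

**Theorem 3 (Optimality and the cost of the environment).**

*(i) For some $c>0$ and all large $N$,*
$$
\inf_{\tilde a}\sup_{\Theta}\mathbb E\|\tilde a-a\|_\infty\ge cr_N,
\qquad
\inf_{\tilde b}\sup_{\Theta}\mathbb E\|\tilde b-b\|_\infty\ge cr_N .
$$
*These bounds also hold if $E$ is a known, sufficiently large flat torus, $\mu$ is Lebesgue measure, $S=I$ outside $W$, and all positions $Y_0,\dots,Y_N$ of the stationary diffusion are observed.*

*(ii) Consider the models in $\Theta$ with $\mu=1$ and $S=\vartheta I$ on $U$, where $\vartheta\in[\ell,M]$ is constant. Let $\mathcal R_N$ be the minimax mean absolute error for $\vartheta$ over these models, from the data (1). Then*
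$$
N^{1/2-\eta}\mathcal R_N\to0\quad\text{for every }\eta>0,
\qquad N^{1/2}\mathcal R_N\to\infty .
$$

## 3 Convergence of lagged expectations from the dependent detections

Let $\mathcal G$ be the set of functions that vanish outside $W$ and have $C^\beta(\mathbb R^d)$ norm at most one. Define
$$
\rho(\theta,\theta')=\sup_{k\ge1}\ \sup_{g\in\mathcal G}\ e^{-k}\|P_kg-P'_kg\|_\infty,
$$
where $k$ runs over the integers. The two models may have different state spaces.

**Lemma 4 (Empirical limit).** *Uniformly over $\Theta$, we have $\rho(\theta,\hat\theta)\le Ch^{\beta+2}$ with probability at least $1-CN^{-2}$.*

*Proof.* We may assume that $N$ is large.

*Visits to each cube.* Take $\chi\in C_c^\infty(U)$ with $0\le\chi\le1$ and $\chi=1$ on $W$. Since $P_t\chi-\chi=\int_0^tP_sL\chi\,ds$, there is a uniform $t_0\in(0,1)$ with $P_{t_0}\chi\ge1/2$ on $W$. Symmetry gives $\int\chi P_{t_0}1_Q\,d\mu\ge\mu(Q)/2$.

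The parabolic Harnack inequality [14, Chapter VII] gives $\sup_{\operatorname{supp}\chi}u(t_0,\cdot)\le C\inf_Wu(1,\cdot)$ for nonnegative solutions of $\partial_tu=Lu$ on $(0,\infty)\times U$. Hence $P1_Q\ge ch^d$ on $W$. Given the past, each new detection therefore falls in $Q$ with probability at least $ch^d$. Comparison with a binomial variable shows that $N_Q\ge cNh^d$ for all $Q$, outside an event of probability $O(N^{-2})$.

*The contrast at the truth.* Fix $Q$, $f$, $k$ and a residue class modulo $k$. Let $\sigma_1<\sigma_2<\cdots$ be the times in that class at which the chain lies in $Q$. Since $\sigma_{v+1}\ge\sigma_v+k$, the variables
$$
\big(f(Y_{\sigma_v+k})-P_kf(Y_{\sigma_v})\big)1_{\{\sigma_v<\infty\}}
$$
are martingale differences bounded by $2$. Apply Azuma's inequality and a union bound over the polynomially many choices. Outside an event of probability $O(N^{-2})$, the sum of the first $v$ differences is at most $C\sqrt{v\log N}$ in absolute value, for every $v\le N$ and every choice.

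The sum in (5) consists of $k$ such initial segments, of total length $N_Q$. It is therefore at most $C\sqrt{kN_Q\log N}$ in absolute value. Thus
$$
\Gamma_N(\theta)\le C\sqrt{\frac{\log N}{Nh^d}}=Ch^{\beta+2},
\qquad
\Gamma_N(\hat\theta)\le\Gamma_N(\theta)+N^{-1}.
$$

*From averages to suprema.* For $k$ and $f$ as in (5), put $u=e^{-k}(P_k-\hat P_k)f$. Its average over the sample points in each cube is $O(h^{\beta+2})$. By the intermediate value theorem, each cube contains a point where $|u|\le Ch^{\beta+2}$. Since $\|u\|_{C^{\beta+2}(W)}\le C$, interpolation gives
$$
\|u\|_\infty\le Ch^{\beta+2}+Ch\|\nabla u\|_\infty
\le Ch^{\beta+2}+Ch\|u\|_\infty^{1-1/(\beta+2)}.
$$
Hence $\|u\|_\infty\le Ch^{\beta+2}$.

Because $\beta>2+d/2$, the Fourier coefficients of any $g\in\mathcal G$ have bounded $\ell^1$ norm, and truncation at frequency $N$ costs $O(N^{-2})$ in $L^2$. Lemma 1(a) extends the bound to $\mathcal G$. For $k>\log N$, use the trivial bound $2e^{-k}\le2/N$. ∎

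## 4 Environment-free deterministic reconstruction

This section uses only (M1) and (M2). Theorem 2 follows at once from Lemma 4 and the next result, since $h^\beta=r_N$.

**Theorem 5 (Uniform stability).** *Any two models satisfying (M1) and (M2) obey*
$$
\|a-a'\|_\infty+\|b-b'\|_\infty\le C\rho(\theta,\theta')^{\beta/(\beta+2)} .
$$

The exponent cannot be increased. Otherwise Lemma 4 would give a rate that contradicts Theorem 3(i).

We will use the following consequence of the Blaschke condition.

**(B)** A function that is holomorphic on $\operatorname{Re}t>0$, bounded on $\operatorname{Re}t\ge1$, and zero at all integers $k\ge2$ vanishes identically.

Consider any sequence of models. By (M2), Lemma 1, Montel's theorem and a diagonal argument, it has a subsequence along which $S$, $\operatorname{div}S$ and $\mu$ converge in $C^2(\overline U)$ and
$$
P_tg\longrightarrow R_tg\quad\text{in }C^2_{\rm loc}(U),\qquad g\in L^2(U), \tag{6}
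$$
locally uniformly on $\operatorname{Re}t>0$. Write $L_\infty$ and $\mu_\infty$ for the limiting operator and density. The family $R_t$ inherits Lemma 1(a), and $\partial_tR_tg=R_tL_\infty g$ for $g\in C_c^\infty(U)$.

As in [1], put $Ju=((\partial_{ii}u)_i,(2\partial_{ij}u)_{i<j},(\partial_iu)_i)$. Then $Lu$ is the scalar product of $Ju$ with the vector of coefficients of $L$.

**Proposition 6 (Jet excitation from inside the window).** *For every limit (6) and every $x\in\overline W$, the vectors $JR_kg(x)$, with integers $k\ge2$ and $g\in C_c^\infty(W)$, span $\mathbb R^{d(d+3)/2}$.*

*Proof.* Let $\zeta$ be orthogonal to all these vectors. Define $v_t\in L^2(U)$ by
$$
\zeta\cdot JR_tg(x)=\int v_tg\,d\mu_\infty,\qquad g\in L^2(U).
$$
The map $t\mapsto v_t$ is holomorphic. By (B), $v_t=0$ on $W$ for all $t>0$. The identity $\partial_tR_tg=R_tL_\infty g$ and the Weyl lemma above show that $v_t\in H^2_{\rm loc}$, locally uniformly in $t$, and that $\partial_tv=L_\infty v$.

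We use parabolic unique continuation [15]. For an equation with $C^1$ elliptic leading coefficients and bounded lower-order coefficients on a connected domain $U$, an $L^2_{\rm loc}H^2_{\rm loc}$ solution that vanishes on $(0,\infty)\times W$ vanishes on $(0,\infty)\times U$. Thus $\zeta\cdot JR_tf(x)=0$ for all $f\in C_c^\infty(U)$ and $t>0$.

In each model of the sequence, $Lf\in C_c^2(U)$ because $\beta>2$. The Markov property then bounds $L^iP_tf=P_tL^if$ on $U$ for $i=0,1,2$, uniformly in $t>0$ and in the model. It also gives $|P_tf-f|\le Ct$. Interior estimates bound $P_tf$ in $C^{5/2}$ near $x$. Hence $R_tf\to f$ in $C^2$ near $x$ as $t\downarrow0$, and $\zeta\cdot Jf(x)=0$. Quadratic polynomials multiplied by a cutoff have arbitrary jets at $x$, so $\zeta=0$. ∎

The next lemma removes the influence of the environment. An approximate solution that is small at the sampling times is equally small between them. No boundary condition is used, and the a priori bound may be exponentially larger than the conclusion. Here $\|\cdot\|_2$ is the norm of $L^2(W,\mu)$.

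**Lemma 7 (Control between sampling times).** *Fix $q\ge1$ and $\chi\in C_c^\infty(W)$ with $0\le\chi\le1$. There are constants $I,C,n_0$ with the following property. Let $L$ satisfy (M2), and let $\lambda\in[-q,q]$, $n\ge n_0$ and $\gamma\ge e^{-qn}$. Let $w$ be holomorphic, with values in $C^2(\overline W)$, near the square*
$$
\Omega=\{t=s+\mathrm iy:\ |s|,|y|\le n/2\}.
$$
*Put $f=\partial_tw-(L+\lambda)w$. Suppose that for $t\in\Omega$ and $k\in\mathbb Z\cap\Omega$,*
$$
\|w(t)\|_2\le e^n,\qquad\|f(t)\|_2\le\gamma e^{2s^2/n},\qquad\|w(k)\|_2\le\gamma .
$$
*Then $\|\chi^{2I+2}w(t)\|_2\le C\gamma e^{C|t|}$ on $\Omega$.*

*Proof.* Put $\Lambda=16(q+1)$, and choose an integer $I$ with $2^{-I}e^{3\Lambda}\le1/2$. Define
$$
V(t)=\Lambda\frac{s^2-y^2}{n}+\Lambda|y|,
\qquad
\omega=\max_\Omega e^{-V(t)}\|\chi^{2I+2}w(t)\|_2 .
$$
On $\Omega$ the function $V$ is $2\Lambda$-Lipschitz and harmonic off the real axis. It satisfies $V(0)=0$ and $V\ge\Lambda s^2/n+\Lambda|y|/2$. It suffices to prove $\omega\le C\gamma$.

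Where $|s|\ge n/4$ or $|y|=n/2$, the maximized expression is at most $e^{-qn}\le\gamma$. Apply the maximum principle in the upper and lower halves of $\Omega$. Either $\omega\le\gamma$ and we are done, or the maximum is attained at a real point $s_0$ with $|s_0|\le n/4$.

Let $k$ be an integer nearest to $s_0$. Write $w_l$ and $f_l$ for the Taylor coefficients at $k$ of $e^{-V(s_0)}w$ and $e^{-V(s_0)}f$. Cauchy's estimates on the unit disc about $k$ give
$$
\|\chi^{2I+2}w_l\|_2\le e^{3\Lambda}\omega,\qquad\|f_l\|_2\le e^{3\Lambda}\gamma .
$$
We also have $\|w_0\|_2\le\gamma$ and
$$
(l+1)w_{l+1}=(L+\lambda)w_l+f_l. \tag{7}
$$
Set $\nu_l=\gamma+\|\chi^{2l}w_l\|_2$. Sum the Taylor series at $s_0$, using $|s_0-k|\le1/2$ and the choice of $I$. Together with the preceding bounds, this gives
$$
\omega\le2\sum_{l=0}^I\nu_l,\qquad\nu_0\le2\gamma,\qquad\nu_{I+1}\le\gamma+e^{3\Lambda}\omega. \tag{8}
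$$

We claim that
$$
\nu_l^2\le C\nu_{l-1}(\nu_l+\nu_{l+1}),\qquad1\le l\le I. \tag{9}
$$
By (7), $\|\chi^{2l+2}(L+\lambda)w_l\|_2\le C\nu_{l+1}$. Testing against $\chi^{4l+2}w_l$ gives the Caccioppoli bound $\|\chi^{2l+1}\nabla w_l\|_2\le C(\nu_l+\nu_{l+1})$. By (7) at index $l-1$ and the symmetry of $L$,
$$
l\|\chi^{2l}w_l\|_2^2=\langle(L+\lambda)(\chi^{4l}w_l),w_{l-1}\rangle+\langle\chi^{4l}w_l,f_{l-1}\rangle .
$$
The product rule gives
$$
|(L+\lambda)(\chi^{4l}w_l)|\le C\chi^{2l-2}\big(\chi^{2l+2}|(L+\lambda)w_l|+\chi^{2l+1}|\nabla w_l|+\chi^{2l}|w_l|\big).
$$
Cauchy–Schwarz now proves (9).

Let $\nu=\max_{l\le I+1}\nu_l$. By (9), $\nu_l/\nu\le C(\nu_{l-1}/\nu)^{1/2}$. Hence $\nu_l\le C\nu_0^\alpha\nu^{1-\alpha}$ for $l\le I$, where $\alpha=2^{-I}$. Young's inequality and absorption give, for every $\eta>0$,
$$
\max_{l\le I}\nu_l\le\eta\nu_{I+1}+C_\eta\nu_0 .
$$
Insert this in (8) and take $\eta$ small. We obtain $\omega\le C\gamma$. ∎

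*Proof of Theorem 5.* Suppose the estimate fails. Then there is a sequence of pairs $(\theta,\theta')$ and of positive numbers $\varepsilon\ge\rho(\theta,\theta')$ such that
$$
\varepsilon^{\beta/(\beta+2)}=o(\delta),\qquad\delta:=\|a-a'\|_\infty+\|b-b'\|_\infty .
$$
Since $\delta$ is bounded, $\varepsilon\to0$. We suppress the sequence index and pass to subsequences freely. Constants may now depend on the sequence, but not on its index. Let the two sequences of models have limits $(L_\infty,R_t)$ and $(L'_\infty,R'_t)$ as in (6). Put $D=L-L'$.

For $g\in C_c^\infty(W)$, both $g$ and $L'g$ are bounded multiples of members of $\mathcal G$. Therefore
$$
\|(P_k-P'_k)g\|_\infty+\|(P_k-P'_k)L'g\|_\infty\le C_g\,\varepsilon e^k,\qquad k\ge1. \tag{10}
$$
Each generator commutes with its own semigroup, so on $W$,
$$
DP_kg-P_kDg=(P_k-P'_k)L'g-L'(P_k-P'_k)g. \tag{11}
$$

**Step 1: the normalized error has a nonzero limit.** By (10) and (B), $R_tg=R'_tg$ on $W$ for all $t>0$ and $g\in C_c^\infty(W)$. Differentiating in $t$ gives $(L_\infty-L'_\infty)R_kg=0$. Proposition 6 then yields $L_\infty=L'_\infty$ on $W$.

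For fixed $k$ and $g$, interpolate between (10) and Lemma 1(a). This gives $\|(P_k-P'_k)g\|_{C^2(W)}\le C\varepsilon^{\beta/(\beta+2)}=o(\delta)$. Hence (11) becomes
$$
(D/\delta)P_kg=P_k(Dg/\delta)+o(1)\quad\text{uniformly on }\overline W.
$$
By Lemma 1, the right side converges uniformly along a subsequence.

By Proposition 6 and compactness of $\overline W$, finitely many pairs $(k,g)$ give limiting jets that span at every point. Solving the corresponding normal equations shows that the coefficients of $D/\delta$ converge uniformly. Their limit $D_\infty$ is nonzero, by the definition of $\delta$. Using Proposition 6 once more, fix an integer $j\ge1$, a function $g\in C_c^\infty(W)$ and a point $x_0\in W$ such that eventually
$$
|DP_{j+1}g(x_0)|\ge c\delta. \tag{12}
$$

**Step 2: one spectral value detects the error.** Let $\Psi(y)=y-1-\log y\ge0$. For an integer $n$ and $\kappa>0$, define on $0<z\le1$
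$$
F_\kappa(z)=\sqrt n\,e^{-n\Psi(z/\kappa)},\qquad
\widetilde F_\kappa(z)=\sqrt n\,e^{-n\Psi(z/\kappa)/2}.
$$
Substitute $y=z/\kappa$ and use Laplace's method. Uniformly in $z$, as $n\to\infty$,
$$
\int_0^\infty F_\kappa(z)\,d\kappa=c_nz\quad\text{with }c_n\to\sqrt{2\pi},
\qquad\int_0^\infty\widetilde F_\kappa(z)\,d\kappa\le C,
$$
$$
\int_0^{\kappa_0}F_\kappa(z)\,d\kappa\le\kappa_0\int_0^\infty F_\kappa(z)\frac{d\kappa}\kappa\le C\kappa_0,
\qquad\int_2^\infty F_\kappa(z)\,d\kappa=o(1).
$$
By (3),
$$
\Big\|c_nP_{j+1}g-\int_{\kappa_0}^2P_jF_\kappa(P)g\,d\kappa\Big\|_{C^2(W)}\le C\kappa_0+o(1).
$$
Fix $\kappa_0>0$ small. Then (12) gives $\int_{\kappa_0}^2|DP_jF_\kappa(P)g(x_0)|\,d\kappa\ge c\delta$ for all large $n$. On the other hand, the integral of $1+\int\widetilde F_\kappa\,d\tau$ over $[\kappa_0,2]$ is bounded. So there is $\kappa\in[\kappa_0,2]$ with
$$
|DP_jF_\kappa(P)g(x_0)|\ge c\,\delta m,\qquad m:=1+\int\widetilde F_\kappa\,d\tau. \tag{13}
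$$

**Step 3: the filtered solutions.** For $\operatorname{Re}t>-n$ put
$$
G_t(z)=z^j(z/\kappa)^tF_\kappa(z)=\sqrt n\,e^nz^j(z/\kappa)^{n+t}e^{-nz/\kappa}.
$$
For an integer $k$ with $|k|\le n/2$, this is a power series $G_k(z)=\sum_{i\ge1}c_{k,i}z^i$. Its coefficients satisfy
$$
\sum_i|c_{k,i}|e^i=\sqrt n\,e^{n+j}(e/\kappa)^{n+k}e^{ne/\kappa}\le e^{C_0n},
$$
where $C_0$ depends only on $\kappa_0$ and $j$. Now choose
$$
n=\Big\lfloor\frac{\log(1/\varepsilon)}{C_0(\beta+2)}\Big\rfloor\longrightarrow\infty,
$$
and then choose $\kappa$ as in (13). We have $\varepsilon e^{C_0n}\le\varepsilon^{(\beta+1)/(\beta+2)}=o(\delta)$. Thus (10) gives, uniformly over integers $|k|\le n/2$,
$$
\|(G_k(P)-G_k(P'))g\|_\infty+\|(G_k(P)-G_k(P'))L'g\|_\infty=o(\delta). \tag{14}
$$
Put $\lambda=-\log\kappa$. For a fixed $q\ge1$, we eventually have $|\lambda|\le q$ and $\delta\ge\varepsilon\ge e^{-qn}$.

On $W$ define
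$$
u(t)=G_t(P)g,\qquad v(t)=G_t(P)(Dg/\delta),\qquad w(t)=G_t(P)g-G_t(P')g .
$$
By (3), these functions are holomorphic with values in $C^{\beta+2}(W)$. They satisfy
$$
\partial_tv=(L+\lambda)v,\qquad\partial_tw=(L'+\lambda)w+Du. \tag{15}
$$
For $s=\operatorname{Re}t\ge-n/2$, maximization over $y>0$ gives
$$
y^se^{-n\Psi(y)/2}\le\exp\Big[\Big(s+\frac n2\Big)\log\Big(1+\frac{2s}n\Big)-s\Big]\le e^{2s^2/n}.
$$
Hence $|G_t(z)|\le ze^{2s^2/n}\widetilde F_\kappa(z)$. Applying (3) in each model, we obtain
$$
\|u(t)\|_{C^{\beta+2}}+\|v(t)\|_{C^{\beta+2}}\le Cm\,e^{2s^2/n},
\qquad
\|w(t)\|_\infty\le C\sqrt n\,e^{2s^2/n}. \tag{16}
$$

By (14)–(16), Lemma 7 applies to $w$ and $L'$, with $\gamma=C\delta m$. Choose $\chi$ equal to one on a ball $B\Subset W$ containing $x_0$. Then
$$
\|w(t)\|_{L^2(B)}\le C\delta m\,e^{C|t|},\qquad t\in\Omega. \tag{17}
$$

**Step 4: passage to the limit.** We may assume $\lambda\to\lambda_\infty$. By (16), $u/m$ and $v/m$ converge in $C^2(\overline W)$, locally uniformly in $t$, to bounded entire functions. By Liouville's theorem these limits do not depend on $t$. Call them $\phi$ and $\psi$. From (13) and (15),
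$$
D_\infty\phi(x_0)\ne0,\qquad(L_\infty+\lambda_\infty)\psi=0 .
$$

Summing (11) against the coefficients of $G_0$ gives
$$
Du(0)-\delta v(0)=(G_0(P)-G_0(P'))L'g-L'w(0).
$$
Pair this in $L^2(\mu')$ with a function in $C_c^\infty(W)$, and move $L'$ onto that function in the last term. By (14), the right side is then $o(\delta)$. Since $m\ge1$, it follows that $D_\infty\phi=\psi$. In particular $\psi(x_0)\ne0$.

By (17), $w/(\delta m)$ converges weakly in $L^2(B)$, locally uniformly in $t$, to an entire function $w_\infty$. By (14) and (15), it satisfies
$$
\partial_tw_\infty=(L_\infty+\lambda_\infty)w_\infty+\psi\quad\text{weakly on }B,
\qquad w_\infty(0)=w_\infty(1)=0 .
$$
The equation at $t=0$ gives $\partial_tw_\infty(0)=\psi$. Differentiating it gives $\partial_t^2w_\infty(0)=(L_\infty+\lambda_\infty)\psi=0$, and then all higher derivatives vanish too. Therefore $w_\infty(t)=t\psi$. Its value at $t=1$ forces $\psi=0$ on $B$, a contradiction. This proves Theorem 5, and with it Theorem 2. ∎

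## 5 Lower bounds and the cost of the environment

Embed $U$ in a flat torus $\mathbb T$ whose side exceeds $4\operatorname{diam}U$, and let $\mu$ be Lebesgue measure. In our time unit, the model $S=I$ has $A_0=-a_0\operatorname{div}\nabla$ with $a_0=\Delta$. Put $P_t^0=e^{-tA_0}$ and $P^0=P_1^0$. Let $\Pi$ be the projection onto constants.

The operator $1_{W^c}P^01_{W^c}$ is compact and has norm $\kappa_*<1$. Let $\varphi_*$ be a bounded normalized top eigenfunction. The positive part of a suitable first nonconstant eigenfunction of $A_0$ vanishes on $W$ and has the same Rayleigh quotient as that eigenfunction. Jensen's inequality therefore gives $\|P^0-\Pi\|\le\kappa_*$. Fix $r$ with
$$
\kappa_*^{-1/2}<r<\kappa_*^{-1}.
$$

For a symmetric form $B$ on $H^1(\mathbb T)$, let $|B|$ be the least constant such that $|B(f,f)|\le|B|\,\|(1+A_0)^{1/2}f\|_2^2$. Define, through its matrix in the Fourier basis,
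$$
\dot P_k[B]=-\int_0^kP_s^0BP_{k-s}^0\,ds .
$$

**Lemma 8 (Perturbation and information).**

*(a) If $|B|\le1/8$, then $\|\dot P_1[B]\|_{\rm HS}\le C|B|$ and*
$$
\|e^{-(A_0+B)}-P^0-\dot P_1[B]\|_{\rm HS}\le C|B|^2 .
$$

*(b) There is $\epsilon_0>0$ with the following property. Consider two models on $(\mathbb T,dx)$ whose operators $P,P'$ lie within $\epsilon_0$ of $P^0$ in Hilbert–Schmidt norm. Suppose the density of $P$ is at least half that of $P^0$. Then the laws of the data (1) satisfy*
$$
\operatorname{KL}(\mathbb P'\,\|\,\mathbb P)\le CN\sum_{k\ge1}r^{2k}\|1_W(P'_k-P_k)1_W\|_{\rm HS}^2\le C'N\|P'-P\|_{\rm HS}^2. \tag{18}
$$

*Proof.* (a) Assume $B\neq0$. For complex $|z|\le1/4$, put
$$
H_z=1+A_0+zB/|B|=(1+A_0)^{1/2}(1+z\tilde B)(1+A_0)^{1/2},\qquad\|\tilde B\|\le1 .
$$
This is a holomorphic, uniformly sectorial family. So $e^{-H_z}$ is holomorphic and $H_z^de^{-H_z}$ is uniformly bounded [16, Chapters VII and IX].

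Since $(1+A_0)^{-1/2}$ belongs to the Schatten class of order $4d$, the operators $H_z^{-d}$ are uniformly Hilbert–Schmidt. Thus $z\mapsto e^{-H_z}$ is bounded and holomorphic in Hilbert–Schmidt norm. Duhamel's formula identifies its first derivative, and Cauchy's estimates give (a).

(b) Choose $\epsilon_0$ with $\kappa_*-\epsilon_0\ge r^{-2}$ and $r(\kappa_*+\epsilon_0)<1$. The kernel of first return at time $k$ is $f_k=1_WP(1_{W^c}P)^{k-1}1_W$. The operator $P_c=1_{W^c}P1_{W^c}$ preserves positivity and is positive semidefinite. For $k\ge2$, the density bound and Jensen's inequality give
$$
f_k(x,y)\ge c\langle1_{W^c},P_c^{k-2}1_{W^c}\rangle
\ge c\langle\varphi_*,P_c^{k-2}\varphi_*\rangle
\ge c(\kappa_*-\epsilon_0)^{k-2}\ge cr^{-2k}.
$$
The final bound also holds for $k=1$. Under both laws the positions $Z_i$ are uniform on $W$. The chain rule and the chi-square bound on relative entropy therefore give
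$$
\operatorname{KL}\le CN\sum_kr^{2k}\|f'_k-f_k\|_{\rm HS}^2 .
$$

The series $F(z)=\sum_kz^kf_k$ and $F'(z)=\sum_kz^kf'_k$ are bounded in operator norm on $|z|\le r$. For $|z|<1$, the renewal identity reads $\sum_{k\ge0}z^k1_WP_k1_W=(I-F(z))^{-1}$. Hence
$$
F'(z)-F(z)=(I-F'(z))\Big(\sum_{k\ge1}z^k1_W(P'_k-P_k)1_W\Big)(I-F(z)).
$$
Since $P_k=\Pi+(P-\Pi)^k$, and likewise for $P'$, we have
$$
\|P'_k-P_k\|_{\rm HS}\le k(\kappa_*+\epsilon_0)^{k-1}\|P'-P\|_{\rm HS}. \tag{19}
$$
So the identity extends to $|z|=r$. Parseval's identity on that circle gives the first inequality in (18), and (19) gives the second. ∎

*Proof of Theorem 3(i).* Fix a nonzero smooth function $\varphi$ supported in the unit ball. Put $\varphi_h=\epsilon h^{\beta+2}\varphi((\cdot-x_*)/h)$, where $\epsilon$ is a small constant. We can choose at least $ch^{-d}$ centres $x_*$ for which these functions have disjoint supports in $W$. Take $S=a_0I+H$, with either
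$$
H=\begin{pmatrix}\partial_2^2\varphi_h&-\partial_1\partial_2\varphi_h\\-\partial_1\partial_2\varphi_h&\partial_1^2\varphi_h\end{pmatrix}\oplus0
\qquad\text{or}\qquad
H=(\partial_1\varphi_h)\,e_1e_1^{\mathsf T}.
$$
The first is the classical Airy stress tensor, which has zero divergence. For small $\epsilon$, both families satisfy (M2). In the first family the tensors are separated from each other, and from the base model, by $c\epsilon h^\beta$. In the second family the same holds for the drifts.

Let $B(f,f)=\int\nabla f^{\mathsf T}H\nabla f$. Consider frequencies $\xi,\zeta$ with $|\zeta|\le|\xi|$. The corresponding entry of $\dot P_1[B]$ has modulus at most
$$
C|\xi^{\mathsf T}\hat H(\xi-\zeta)\zeta|\int_0^1e^{-a_0(s|\xi|^2+(1-s)|\zeta|^2)}ds
\le C\frac{e^{-a_0|\zeta|^2/2}}{1+|\xi|^2}\,|\xi^{\mathsf T}\hat H(\xi-\zeta)\zeta| .
$$
In both families,
$$
|\xi^{\mathsf T}\hat H(\xi-\zeta)\zeta|\le C(1+|\zeta|^2)|\xi|^2|\hat\varphi_h(\xi-\zeta)| .
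$$
For the first family this uses $\operatorname{div}H=0$, which lets us replace $\xi^{\mathsf T}$ by $\zeta^{\mathsf T}$. Summing squares and using symmetry gives $\|\dot P_1[B]\|_{\rm HS}\le C\|\varphi_h\|_2\le C\epsilon h^{\beta+2+d/2}$.

The remainder in Lemma 8(a) is $O(\epsilon^2h^{2\beta})$, which is smaller because $\beta>2+d/2$. By (18), the relative entropy with respect to the base model is at most
$$
C\epsilon^2Nh^{2\beta+d+4}=C\epsilon^2\log N .
$$
The same bound holds for the completely observed chain. There the relative entropy is at most $CN\|e^{-(A_0+B)}-P^0\|_{\rm HS}^2$, because the density of $P^0$ is bounded below.

For small $\epsilon$, this bound is less than $1/16$ of the logarithm of the number of hypotheses. Under that condition, every estimator errs by half the separation with probability bounded away from zero, under some hypothesis [17, Theorem 2.5]. Since $h^\beta=r_N$, this proves (i). ∎

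*Proof of Theorem 3(ii).* Constant coefficients satisfy (M2) for every $\beta$. The first assertion follows from Theorem 2 with $\beta$ large.

For the second, we show that distant jumps can imitate a change of diffusivity to first order, with arbitrary accuracy. Fix a ball $O\subset\mathbb T$ whose closure is disjoint from $\overline U$. Let $\mathcal F$ be the real functions in $C_c^\infty(O)$ with integral zero. Let $\mathcal V$ be the span of the kernels $f\otimes f$ with $f\in\mathcal F$.

Let $\mathcal H$ be the Hilbert space of sequences $(\Phi_k)_{k\ge1}$ of real symmetric kernels on $W\times W$, with squared norm $\sum_kr^{2k}\|\Phi_k\|_2^2$. Put $\mathcal TB=(1_W\dot P_k[B]1_W)_{k\ge1}$. We claim that
$$
\mathcal TA_0\in\overline{\mathcal T\mathcal V}. \tag{20}
$$

Let $\Phi\in\mathcal H$ be orthogonal to $\mathcal T\mathcal V$. For $f\in\mathcal F$, set
$$
K(t)=\int_0^tP_s^0f\otimes P_{t-s}^0f\,ds\ \Big|_{W\times W},
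\qquad
H_k(t)=r^{2k}\iint\Phi_k\,K(t).
$$
The function $K$ is holomorphic on $\operatorname{Re}t>0$, with norm at most $C|t|\kappa_*^{\operatorname{Re}t}$. The functions $A_0^if$ belong to $\mathcal F$ and vanish on $W$. Differentiation therefore produces no boundary term, and
$$
K^{(i)}(t)=\int_0^tP_s^0f\otimes P_{t-s}^0(-A_0)^if\,ds\ \Big|_{W\times W}. \tag{21}
$$

The sum $\sum_{k\ge1}H_k(k+t)$ is holomorphic on $\operatorname{Re}t>-1$, because $r\kappa_*<1$. By (21), polarization and the symmetry of $\Phi_k$, all its derivatives at zero vanish. So the sum vanishes identically.

It follows that $H_1(t)=-\sum_{k\ge2}H_k(k-1+t)$ extends holomorphically across $t=0$. By (21), every derivative of $H_1$ tends to zero as $t\downarrow0$. Hence $H_1\equiv0$. Repeating the argument gives $H_k\equiv0$ for every $k$.

Taking Laplace transforms, we obtain
$$
\iint\Phi_k\,\big((z+A_0)^{-1}f\otimes(z+A_0)^{-1}f\big)=0 ,
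$$
first for $z>0$ and then by meromorphic continuation. Let $\Pi_\gamma$ be the spectral projection of an eigenvalue $\gamma>0$ of $A_0$. The double pole at $z=-\gamma$ gives $\iint\Phi_k\,(\Pi_\gamma f\otimes\Pi_\gamma f)=0$.

The space $\Pi_\gamma\mathcal F$ is the whole eigenspace. Indeed, an eigenfunction orthogonal to $\mathcal F$ is a trigonometric polynomial that is constant on $O$, and so it is zero. Thus $\Phi_k$ is orthogonal to the kernel of every $\Pi_\gamma$ with $\gamma>0$. Since $\dot P_k[A_0]=-\sum_\gamma k\gamma e^{-k\gamma}\Pi_\gamma$, we get $\Phi\perp\mathcal TA_0$. This proves (20).

Given $\eta>0$, choose $V\in\mathcal V$ with $\|\mathcal T(A_0-V)\|_{\mathcal H}\le\eta$. Define
$$
V_0f(x)=\Big(\sup_{O\times O}|V|\Big)\,1_O(x)\int_O\big(f(y)-f(x)\big)\,dy .
$$
Since $V1=0$, both $V_0$ and $V_0+V$ generate symmetric jumps within $O$, with nonnegative rates. For small $\alpha>0$, the generators
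$$
-A_0+\alpha V_0\qquad\text{and}\qquad-(1+\alpha)A_0+\alpha(V_0+V)
$$
therefore define models in the class, with $\vartheta=1$ and $\vartheta=1+\alpha$.

For small $\alpha$, the first transition density is at least half that of $P^0$, as one sees by keeping only paths without jumps. By Lemma 8(a), (19) and dominated convergence,
$$
\alpha^{-1}\big(1_W(P'_k-P_k)1_W\big)_{k\ge1}\longrightarrow\mathcal T(A_0-V)\quad\text{in }\mathcal H\text{ as }\alpha\downarrow0 .
$$
Take $\alpha=R/\sqrt N$. Then (18) gives $\limsup_N\operatorname{KL}\le CR^2\eta^2$, with $C$ independent of $V$. For any $R$, we may choose $\eta$ to make this less than $1/2$. Le Cam's two-point bound and Pinsker's inequality then give $\liminf_N\sqrt N\,\mathcal R_N\ge R/8$. Since $R$ is arbitrary, the proof is complete. ∎

**AI use and review status.** This paper was written by an AI system. Its proofs have not been refereed or formally verified.

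## References

1. Unrefereed preprint on an almost surely consistent spectral-equation estimator for a smooth diffusion tensor from fixed-lag observations. It is the starting point of this work. The copy consulted did not show its title or author.
2. M. Reiß, with J. Chorowski, E. Gobet and M. Hoffmann, contribution to Oberwolfach Report 24/2017, pp. 1507–1509, as described in [1].
3. L. P. Hansen and J. A. Scheinkman, Back to the future: generating moment implications for continuous-time Markov processes, *Econometrica* 63 (1995).
4. E. Gobet, M. Hoffmann and M. Reiß, Nonparametric estimation of scalar diffusions based on low frequency data, *Ann. Statist.* 32 (2004).
5. R. Nickl, Consistent inference for diffusions from low frequency measurements, *Ann. Statist.* 52 (2024), arXiv:2210.13008.
6. G. S. Alberti, D. Barnes, A. Jambhale and R. Nickl, On low frequency inference for diffusions without the hot spots conjecture, arXiv:2410.19393.
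7. M. Giordano and S. Wang, Statistical algorithms for low-frequency diffusion data: a PDE approach, arXiv:2405.01372.
8. D. Crommelin and E. Vanden-Eijnden, Diffusion estimation from multiscale data by operator eigenpairs, *Multiscale Model. Simul.* 9 (2011).
9. A. Feizmohammadi, T. Ghosh, K. Krupchyk and G. Uhlmann, Fractional anisotropic Calderón problem on closed Riemannian manifolds, arXiv:2112.03480.
10. I. Benjamini, G. Kozma, L. Lovász, D. Romik and G. Tardos, Waiting for a bat to fly by (in polynomial time), *Combin. Probab. Comput.* 15 (2006).
11. Y. Huang, Nonparametric drift estimation for multidimensional stochastic differential equations under censoring, arXiv:2607.24088.
12. D. V. Widder, *The Laplace Transform*, Princeton University Press, 1941.
13. D. Gilbarg and N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, 2nd ed., Springer, 1983.
14. G. M. Lieberman, *Second Order Parabolic Differential Equations*, World Scientific, 1996.
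15. J.-C. Saut and B. Scheurer, Unique continuation for some evolution equations, *J. Differential Equations* 66 (1987).
16. T. Kato, *Perturbation Theory for Linear Operators*, 2nd ed., Springer, 1976.
17. A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.
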